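\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{Distribution-free estimates of the probability that an $M/G/c$ queue reaches a high level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time a stable queue needs to reach a high level is approximately exponential, but the usual error bounds involve moments of the regeneration cycle. For the first-come first-served $M/G/c$ queue started empty, we prove two-sided estimates whose error depends only on $c$ and on the stationary probability $\eps$ that the queue length is at or above the level. The error is at most $C(c)\,\eps^{1/\max(c,2)}$ for every service distribution, every load $\rho<c$ and every level. For fixed $c$ and $\rho$, the worst-case error has exact order $\eps^{1/\max(k,2)}$, where $k=c+1-\lceil\rho\rceil$.
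\end{abstract}

\section{Introduction. Main results}

A buffer overflows, or a standby system with repair fails, when the number of customers in a queue first reaches a given level. In practice this time is replaced by an exponential random variable (r.v.). For a fixed regenerative system and a growing level, the replacement is justified by limit theorems for geometric sums (see \cite{GK}, \cite{GBS}, \cite{Kal}). Related results are known for multi-server queues with light tails \cite{SS} and for monotone Markov processes \cite{PT}. Solovyev \cite{Sol} allowed the system itself to vary, under conditions on its cycles.

Error bounds were obtained in \cite{Br}, \cite{Kal}, \cite{PR}. Recently Akbash, Matsak and Zakusylo \cite{AMZ} gave two-sided estimates for cycles having a moment of order greater than two. They singled out the contribution of the last cycle, in which the level is reached, and observed that it is hard to compute.

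All these bounds are expressed through characteristics of the cycle. For a multi-server queue such characteristics are not available in closed form, and their higher moments may be infinite. The bounds therefore do not answer the basic question of how high a level must be for the exponential law to apply. We show that for $M/G/c$ it is enough that the level be rarely exceeded in the stationary regime, and we find the exact order of the worst possible error.

Let us fix the notation. Customers arrive in a Poisson flow of intensity $\lambda$ and are served by $c$ servers in order of arrival (FCFS). The service times are independent copies of a r.v. $\eta>0$ with distribution function $G$, independent of the flow. We assume only that
\begin{equation}\label{stab}
\rho=\lambda\EE\eta<c .
\end{equation}
Let $Q(t)$ be the number of customers in the system. We write $\PP_0$ for the system started empty and $\PP$ for the stationary system.

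The process $Q(t)$ regenerates when the system becomes empty. A cycle consists of an idle period and a busy period, during which $Q(t)\ge1$. Its mean length $m_1$ is finite (\cite{As}, ch.~XII). For an integer $u\ge1$, let $A_u$ be the event that $Q$ reaches $u$ during a given cycle, and put
\[
q=\PP_0(A_u),\qquad \tau=\inf\{t\ge0:\ Q(t)\ge u\},\qquad \eps=\PP(Q(0)\ge u).
\]

\begin{thm}\label{t1}
(i) For every $c\ge1$ there is a constant $C=C(c)$ with the following property. For all $\lambda$, $G$ satisfying (\ref{stab}) and all $u\ge1$, if $\delta=C\eps^{1/\max(c,2)}<1$, then
\begin{equation}\label{main}
\exp\Big(-\frac{x}{1-\delta}\Big)\le \PP_0\Big(\frac{q\tau}{m_1}>x\Big)\le\frac{\exp(-x)}{1-\delta}
\qquad\mbox{for all } x\ge0 .
\end{equation}
(ii) If in addition $\rho\ge c-k+\zeta$ for an integer $1\le k<c$ and some $\zeta>0$, the same holds with $\delta=C(c,\zeta)\,\eps^{1/\max(k,2)}$.
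\end{thm}

\begin{cor}\label{c1}
With $\delta$ as in either part of Theorem \ref{t1},
\begin{equation}\label{kol}
\sup_{x\ge0}\big|\PP_0(q\tau/m_1>x)-e^{-x}\big|\le\delta .
\end{equation}
In particular, for fixed $c$, the r.v. $q\tau/m_1$ converges in distribution to the standard exponential law along every sequence of stable systems and levels for which $\eps\to0$.
\end{cor}

\begin{rem}
Corollary \ref{c1} covers at once a growing level, fast repair ($\rho\to0$ with $u$ fixed), and heavy traffic with $\eps\to0$. The distribution $G$ may change arbitrarily along the sequence and need have no moment beyond the first. The condition $q\to0$ would not suffice. For $M/M/1$ with $\rho=1-1/u$ we have $q\to0$, but the limit law is that of a hitting time of reflected Brownian motion.
\end{rem}

The exponents cannot be improved, even if the parameter of the exponential law is chosen in the best way.

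\begin{thm}\label{t2}
Fix $c\ge1$ and $\rho\in(0,c)$, and put $k=c+1-\lceil\rho\rceil$. There is $b=b(c,\rho)>0$ such that, for every sufficiently small $\eps_0>0$, some $M/G/c$ system with load $\rho$ and some level $u$ satisfy $\eps\le\eps_0$ and
\[
\inf_{\theta>0}\ \sup_{t\ge0}\big|\PP_0(\tau>t)-e^{-\theta t}\big|\ge b\,\eps_0^{1/\max(k,2)} .
\]
\end{thm}

This $k$ is admissible in Theorem \ref{t1}: either $k=c$, or we may take $\zeta=\rho-c+k>0$. Thus the worst-case error has exact order $\eps^{1/\max(k,2)}$ at every load, integer loads included. For four servers, for instance, it is $\eps^{1/4}$ if $\rho\le1$, $\eps^{1/3}$ if $1<\rho\le2$, and $\eps^{1/2}$ if $2<\rho<4$.

\begin{rem}
The number $k$ in Theorem \ref{t2} is the least number of servers that must be blocked for the others to be overloaded. Its role in the moments and tails of the stationary delay is known from \cite{SV} and \cite{FK}, and we borrow the idea of blocking from these works.
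\end{rem}

\begin{rem}
The left-hand inequality in (\ref{main}) is a pessimistic estimate in the sense of \cite{AMZ}, valid on the whole time axis. We do not optimize the constants. For a single fixed system the error can be much smaller than the worst case. For $M/M/1$ and fixed $x\in(0,1)$ it is of order $\eps\ln(1/\eps)$, see \cite{AMZ}.
\end{rem}

Section 2 reduces Theorem \ref{t1} to an estimate of the fraction of time covered by busy periods that reach $u$. Section 3 contains the two main tools. One is a bound for the time to empty the system, uniform in $G$ and $\rho$ (Lemma \ref{l4}). The other joins two rises of the waiting time into a higher one (Lemma \ref{l7}), and it is the source of the square root. Theorem \ref{t1} is proved in Section 4, and the examples of Section 5 prove Theorem \ref{t2}.

\section{Two lemmas on geometric compounds}

In Sections 2--4 the time unit is chosen so that $\lambda=1$. Let $B$ be the length of the busy period of a cycle, and put
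\[
\kappa=\EE_0(B;A_u)/m_1 .
\]
This is the stationary probability that time $0$ belongs to a busy period in which $u$ is reached.

The first lemma combines two known ageing properties. Passage times of monotone processes are new better than used \cite{BC}, and geometric sums are new worse than used \cite{Br}.

\begin{lem}\label{l1}
Inequalities (\ref{main}) hold with $\delta=\kappa$, and hence with every $\delta\in[\kappa,1)$.
\end{lem}

{\it Proof of Lemma \ref{l1}.} Put $s(t)=\PP_0(\tau>t)$. Removing the customers present at time $r$ does not delay any later customer (see property (M) in Section 3). Hence
\begin{equation}\label{nbu}
s(r+t)\le s(r)s(t).
\end{equation}
Let $R$ be the beginning of the first busy period in which $u$ is reached. By Wald's identity,
\[
a:=\EE_0R=(1-\kappa)m_1/q,\qquad b:=\EE_0\tau\le m_1/q .
\]
If $\sigma$ is the first time in $[r,\infty)$ at which the system is empty, then $\{R>r\}=\{\tau>\sigma\}$. The strong Markov property gives
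\[
s(r+t)\ge\PP_0(\tau>\sigma+t)=\PP_0(R>r)\,s(t).
\]
Integrating this inequality and (\ref{nbu}) over $r$, we get $a\,s(t)\le I(t)\le b\,s(t)$, where $I(t)=\int_t^\infty s(r)\,dr$. Since $I'=-s$ and $I(0)=b$, it follows that $be^{-t/a}\le I(t)\le be^{-t/b}$. Therefore
\[
e^{-t/a}\le s(t)\le (b/a)\,e^{-t/b},
\]
and it remains to put $t=xm_1/q$. $\Box$

\medskip
The second geometric sum is the workload of a single fast server. Let $S(I)$ be the sum of the service times of the customers arriving in a time interval $I$. Let $S_y(I)$ be the same sum with each $\eta$ replaced by $\eta\wedge y$. Put $\bar G=1-G$ and
\[
\mu=c-\rho,\qquad U=\sup_{t\ge0}\big(S(-t,0]-ct\big),\qquad p(x)=\PP(U>x),
\]
\[
\beta(y)=\int_y^\infty\bar G(z)\,dz,\qquad
\omega(y)=\frac1\mu\int_0^\infty\min\Big(\frac zy,1\Big)\bar G(z)\,dz
=\frac{\beta(y)}{\mu}+\frac{\EE(\eta\wedge y)^2}{2\mu y}.
\]
Let $Y$ be a compound Poisson process with L\'evy measure $\bar G(z)\,dz$, and let $\xi$ be an independent standard exponential r.v. The Pollaczek--Khinchine formula (\cite{As}, ch.~VIII) can be written as
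\begin{equation}\label{pk}
\sup_{t\ge0}\big(S(0,t]-(\rho+a)t\big)\stackrel{d}{=}Y(\xi/a),\qquad a>0 .
\end{equation}
In particular, $U\stackrel{d}{=}Y(\xi/\mu)$.

\begin{lem}\label{l2}
(i) $\PP(Y(n\xi/a)>nx)\le n\,\PP(Y(\xi/a)>x)$ for $a,x>0$ and integers $n\ge1$.

(ii) If $p(y)\le1/2$, then $\beta(y)\le2\mu\,p(y)$ and $\omega(y)\le8$.
\end{lem}

{\it Proof of Lemma \ref{l2}.} The r.v. $Y(n\xi/a)$ is a sum of $n$ increments, each distributed as $Y(\xi/a)$. This gives (i).

A jump of $Y$ larger than $y$ occurs before time $\xi/\mu$ with probability $\beta(y)/(\beta(y)+\mu)$. This probability is at most $p(y)$, which gives the first bound in (ii). Further,
\[
\frac1{2e}\le\EE e^{-U/y}=\Big(1+\frac1\mu\int_0^\infty(1-e^{-z/y})\bar G(z)\,dz\Big)^{-1}
\le\frac1{1+(1-e^{-1})\omega(y)},
\]
which gives the second. $\Box$

\section{Five lemmas for the workload vector}

Let $W(t)=(W_1(t),\dots,W_c(t))$ be the right-continuous workload vector of Kiefer and Wolfowitz \cite{KW}. An arriving service time is added to a smallest coordinate, and each coordinate decreases at unit speed until it reaches $0$. Vectors are compared after their coordinates have been sorted. We write $\PP_w$ when $W(0)=w$, and put
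\[
D=\min_iW_i,\qquad Z=\max_iW_i,\qquad V=\sum_iW_i,\qquad d(x)=\PP(D(0)>x).
\]
A customer arriving at time $t$ waits for $D(t-)$. We use the following standard properties (\cite{KW}, \cite{As}, ch.~XII).

(M) The vector $W(t)$ is a nondecreasing function of the initial vector and of the service times. Deleting a customer amounts to replacing its service time by $0$.

(B) The stationary vector $W(t)$ is a function of the input on $(-\infty,t]$. Consequently, let $\sigma$ be a stopping time for the $\sigma$-fields $\mathcal F_s$ generated by the input on $[-s,0]$. On $\{\sigma<\infty\}$, the vector $W((-\sigma)-)$ is independent of $\mathcal F_\sigma$ and has the stationary law.

The {\it free evolution} follows the same rules as $W$, except that the coordinates continue to decrease below $0$. It has property (M) and commutes with the addition of a constant to all coordinates. It is dominated by the true evolution, and coincides with it while $D>0$.

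Start the free evolution at time $s$ from $(D(s),\dots,D(s))$, with service times $\eta\wedge y$. Its coordinates never differ by more than $y$, so the smallest is at least their average minus $y$. Hence
\begin{equation}\label{basic}
D(t)\ge D(s)+\frac{S_y(s,t]-c(t-s)}{c}-y,\qquad s<t,\quad y>0 .
\end{equation}

The next lemma rests on the optimality of FCFS among assignment rules, which is due to Wolff, Foss and Daley (see \cite{Da}, \cite{FC}). We include the short interchange argument.

\begin{lem}\label{l3}
(i) $\PP(Z(0)>x)\le c\,p(x)$ for $x\ge0$.

(ii) $\PP_w(W(t)=0)\ge(\mu/2c)^c$ for $t\ge 2c\max_iw_i/\mu$.
\end{lem}

{\it Proof of Lemma \ref{l3}.} We first show that $Z(t)$ becomes stochastically larger if each customer is sent to a server chosen uniformly at random. We may assume $c\ge2$. Fix the arrival times $t_1<\dots<t_n\le t$. Let $f_j(w)$ be the FCFS probability of $\{Z(t)>x\}$ given $W(t_j)=w$. This function is symmetric and nondecreasing. It suffices to prove that
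\begin{equation}\label{inter}
\EE f_j(w+\eta e_1)\le\EE f_j(w+\eta e_2)\qquad\mbox{if } w_1=\min_iw_i ,
\end{equation}
where $e_i$ are the unit vectors. Indeed, the assignments of customers $n,n-1,\dots,1$ can then be changed to FCFS in turn without increasing the probability.

For $j=n$ inequality (\ref{inter}) is clear. Assume it for $j+1$, put $a=t_{j+1}-t_j$, and let $\eta'$ be the next service time. Showing only the first two coordinates, the right side of (\ref{inter}) equals
\[
\EE f_{j+1}\big((w_1-a)^++\eta',\ (w_2+\eta-a)^+\big).
\]
By the induction hypothesis, the left side is at most
\[
\EE f_{j+1}\big((w_1+\eta-a)^+,\ (w_2-a)^++\eta'\big).
\]
If $w_2\le a$, the second pair is dominated by the first after its coordinates are exchanged. If $w_2>a$, the same is true after $\eta$ and $\eta'$ are exchanged in it. This proves (\ref{inter}).

Random assignment produces $c$ independent $M/G/1$ queues with load $\rho/c$. The stationary workload of each is distributed as $U$, which gives (i). Queue $i$ empties in mean time $cw_i/\mu$, hence by time $t$ with probability at least $1/2$. At any fixed time afterwards it is empty with probability at least $\mu/c$. This gives (ii). $\Box$

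\medskip
In heavy traffic the bound $(\mu/2c)^c$ is too small for our purposes. The next lemma shows that the system nevertheless empties on the same time scale as a single fast server. Put $\sigma_0=\inf\{t\ge0:W(t)=0\}$.

\begin{lem}\label{l4}
There are constants $K_0$ and $C$, depending only on $c$, such that
\[
\PP(\sigma_0>K_0L/\mu)\le C\,p(L)\qquad\mbox{for all } L>0 .
\]
\end{lem}

{\it Proof of Lemma \ref{l4}.} All constants in this proof depend only on $c$.

{\it Step 1. Truncation.} We may assume $p(L)\le1/2$. By Lemma \ref{l3}, $\PP(Z(0)>2L)\le c\,p(L)$. By Lemma \ref{l2}, a service time larger than $2L$ arrives in an interval of length $K_0L/\mu$ with probability at most
\begin{equation}\label{long}
K_0L\,\bar G(2L)/\mu\le K_0\beta(L)/\mu\le2K_0\,p(L).
\end{equation}
Replacing $\eta$ by $\eta\wedge2L$ can only increase $\mu$ and decrease $p$. So it suffices to prove that
\begin{equation}\label{red}
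\PP_w(\sigma_0>K_0L/\mu)\le C\,p(L)\qquad\mbox{if } \eta\le2L \mbox{ a.s. and } \max_iw_i\le2L .
\end{equation}

Define $\gamma>0$ by $\EE(e^{\gamma\eta}-1)=\gamma(\rho+\mu/2)$. Then
\begin{equation}\label{mom}
\EE\eta^2\le\mu/\gamma,\qquad \EE U=\EE\eta^2/(2\mu)\le1/\gamma .
\end{equation}
The process $X(t)=S(0,t]-(\rho+\mu/2)t$ tends to $-\infty$, and $e^{\gamma X(t)}$ is a martingale. Stop it when $X$ first exceeds $2L$, at which time $X\le4L$. By (\ref{pk}) and Lemma \ref{l2}(i),
\begin{equation}\label{cram}
e^{-4\gamma L}\le\PP(Y(2\xi/\mu)>2L)\le2p(L).
\end{equation}

{\it Step 2. A drift inequality.} If $\varphi'(0)=0$, the generator $\mathcal L$ of $W$ maps $\sum_i\varphi(w_i)$ to
\[
-\sum_i\varphi'(w_i)+\EE\big(\varphi(D+\eta)-\varphi(D)\big),\qquad D=\min_iw_i .
\]
For $\Psi(w)=\sum_i(e^{\gamma w_i}-1-\gamma w_i)$ this gives
\begin{equation}\label{drift}
\mathcal L\Psi=-\gamma\sum_i(e^{\gamma w_i}-1)+\gamma\Big(c-\frac\mu2\Big)(e^{\gamma D}-1)+\frac{\gamma\mu}2
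\le-\frac{\gamma\mu}{2c}(\Psi-c).
\end{equation}

{\it Step 3. Emptying from a low state.} We claim that there are $K_1\ge6c^2$ and $r_0>0$ such that, with $t_0=K_1/(\gamma\mu)$,
\begin{equation}\label{minor}
\PP_w(\sigma_0\le t_0)\ge r_0\qquad\mbox{if }\Psi(w)\le4c .
\end{equation}
For such $w$ we have $\sum_i(\gamma w_i)^2\le8c$, so $V(0)\le3c/\gamma$. If $\mu\ge1/4$, the claim follows from Lemma \ref{l3}(ii).

Let $\mu<1/4$. For $s>0$ put
\[
\rho_s=\int_0^\infty e^{-sz}\bar G(z)\,dz,\qquad \varphi_s(z)=z-\frac{1-e^{-sz}}s\in[0,z],
\]
and choose $\alpha>0$ so that $\rho_\alpha=c-1/2$. By (\ref{mom}),
\[
1/4\le\rho-\rho_\alpha\le\alpha\EE\eta^2/2\le\alpha\mu/(2\gamma),
\]
and so $1/\alpha\le1/(\gamma\mu)$. Put $M=2\ln(32c)$, $t_1=16cM/\alpha$ and $T=t_0/2$. We take $K_1$ so large that $T\ge t_1$ and $\mu T\ge6c/\gamma$.

The choice of $\alpha$ gives
\[
\mathcal L\sum_i\varphi_\alpha(w_i)=-\mu+\sum_ie^{-\alpha w_i}-\rho_\alpha e^{-\alpha D}\le-\mu+e^{-\alpha Z}.
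\]
By Dynkin's formula,
\begin{equation}\label{occ1}
\EE_w\int_0^Te^{-\alpha Z(t)}\,dt\ge\mu T-V(0)\ge\mu T/2 .
\end{equation}
For a bound in the other direction, let $U_0(t)$ be the workload of one server of speed $c$, started empty and fed by the same input. Then $V(t)\ge U_0(t)$ and $\EE U_0(t)\le\EE U\le\mu T$. The generator of $U_0$ maps $\varphi_s(z)$ to $-\mu+(c-\rho_s)e^{-sz}$. Hence, for every initial vector $w'$ and every $T'\ge T$,
\begin{equation}\label{occ2}
\EE_{w'}\int_0^{T'}e^{-sV(t)}\,dt\le\frac{2\mu T'}{c-\rho_s}.
\end{equation}
Take $s=\alpha/(2c)$. Then $sV\le\alpha Z/2$. Also $c-\rho_s\ge1/(4c)$, because $c-\rho_s$ is concave in $s$ and positive at $0$. So the times with $\alpha Z(t)>M$ contribute at most $8c\,e^{-M/2}\mu T=\mu T/4$ to (\ref{occ1}), and
\begin{equation}\label{occ3}
\int_0^T\PP_w(Z(t)\le M/\alpha)\,dt\ge\mu T/4 .
\end{equation}

Now put $z_0=1/(4c\alpha)$. The customers with $\eta\le z_0$ carry the load
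\[
\EE(\eta;\eta\le z_0)\le e^{\alpha z_0}\rho_\alpha\le c\,e^{-1/(4c)}\le c-1/8 .
\]
The other customers arrive at rate at most $c/z_0$, so with probability at least $\exp(-64c^3M)$ none of them arrives during a time $t_1$. Apply Lemma \ref{l3}(ii), which does not depend on the time unit, to the first group. We find that from any state with $Z\le M/\alpha$ the system is empty after time $t_1$ with probability at least
\[
r_1=(16c)^{-c}\exp(-64c^3M).
\]
By (\ref{occ3}), the mean time spent empty in $[0,2T]$ is at least $r_1\mu T/4$. By the strong Markov property and (\ref{occ2}) with $s\to\infty$, it is at most $4\mu T\,\PP_w(\sigma_0\le2T)$. This proves (\ref{minor}).

{\it Step 4. Iteration.} We combine (\ref{drift}) and (\ref{minor}) in the usual way (cf. \cite{MT}). By (\ref{drift}), $\EE_w\Psi(W(t_0))\le\Psi(w)/2+c$. Put $b=2c/r_0$. Treating the cases $\Psi(w)\le4c$ and $\Psi(w)>4c$ separately, we get
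\[
\EE_w\big(\Psi(W(t_0))+b;\ \sigma_0>t_0\big)\le\Psi(w)+b-\max\big(c,\Psi(w)/4\big)\le\vartheta\,(\Psi(w)+b),
\]
where $\vartheta=1-(4+2/r_0)^{-1}$. For $\max_iw_i\le2L$ it follows that $\PP_w(\sigma_0>nt_0)\le2\vartheta^ne^{2\gamma L}$. Choose $K_0$ with $\vartheta^{K_0/K_1}\le e^{-6}$ and take $n=\lfloor K_0\gamma L/K_1\rfloor$. Then
\[
\PP_w(\sigma_0>K_0L/\mu)\le2\vartheta^{-1}e^{-4\gamma L},
\]
and (\ref{red}) follows from (\ref{cram}). $\Box$

\medskip
From here to the end of Section 4 we assume that
\begin{equation}\label{H}
k=c,\qquad\mbox{or}\qquad 1\le k<c\ \mbox{ and }\ \rho\ge c-k+\zeta .
\end{equation}
The letter $C$ denotes constants that depend only on $c$ in the first case, and only on $c$ and $\zeta$ in the second. The same applies to $K$ and $K_2$ below.

\begin{lem}\label{l5}
Under (\ref{H}), there is an integer $K\ge2$ such that $p(Kx)\le C\,d(x)^{1/k}$ for all $x>0$.
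\end{lem}

{\it Proof of Lemma \ref{l5}.} Let $N(z)$ be the number of coordinates of $W(0)$ that exceed $z$. The coordinates of $W(0)$ are the $c$ largest remaining sojourn times, padded with zeros. The number of customers who arrived before $0$, and who would stay beyond $z$ even without waiting, is Poisson with mean $\beta(z)\le c$. Hence
\begin{equation}\label{inf}
\PP(N(z)\ge j)\ge e^{-c}\beta(z)^j/j!,\qquad 1\le j\le c .
\end{equation}

We first show that, for some $K_2\ge1$,
\begin{equation}\label{block}
\PP(N(K_2x)\ge k)\le C\,d(x).
\end{equation}
For $k=c$ this is obvious. Let $k<c$. If $\beta(x)\ge\zeta/2$, then $d(x)$ is bounded below by (\ref{inf}) with $j=c$, and (\ref{block}) holds. Otherwise $\EE(\eta\wedge x)\ge c-k+\zeta/2$, while $\EE(\eta\wedge x)^2\le cx$. Put $t=K_2x/2$. If $K_2$ is large, then $t>x$, and by Chebyshev's inequality
\[
S_x(0,t]>(c-k)(t+2x)
\]
with probability at least $1/2$.

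On this event consider the free evolution with service times $\eta\wedge x$, started with $k$ coordinates equal to $2t$ and the others equal to $0$. If one of the $k$ servers receives a customer, all coordinates are at least $t$ at time $t$. If not, the other $c-k$ servers share all the work and their coordinates differ by at most $x$. In both cases all coordinates exceed $x$ at time $t$. Thus $d(x)\ge\PP(N(2t)\ge k)/2$, which proves (\ref{block}).

Suppose $\mu\le1/2$. Then (\ref{H}) also holds with $k=1$ and $\zeta=1/2$, and we use (\ref{block}) for these values. Since $cZ(0)\ge V(0)\ge U$, we obtain $p(cK_2x)\le C\,d(x)\le C\,d(x)^{1/k}$.

Suppose $\mu>1/2$. Put $y=K_2x$ and $U_y=\sup_{t\ge0}(S_y(-t,0]-ct)$. By (\ref{basic}), $D(0)\ge U_y/c-y$. By (\ref{pk}), $U_y\stackrel{d}{=}Y_y(\xi/\mu_y)$, where $Y_y$ is $Y$ without its jumps larger than $y$ and $\mu_y=c-\EE(\eta\wedge y)\le2c\mu$. Lemma \ref{l2}(i), applied to $Y_y$, gives
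\[
p(4c^2y)\le\beta(y)/\mu+2c\,\PP(U_y>2cy)\le2\beta(y)+2c\,d(y).
\]
Finally, $\beta(y)\le C\,d(x)^{1/k}$ by (\ref{inf}) and (\ref{block}). $\Box$

\begin{lem}\label{l6}
Let $y>0$, $\Omega\ge1$ and $\omega(y)\le\Omega$. Then for all $z\ge0$ and $T>0$
\[
\PP\Big(\sup_{0\le t\le T}D(t)>z+3y\Big)\le2\Big(1+\frac{4\Omega\mu T}{y}\Big)d(z).
\]
\end{lem}

{\it Proof of Lemma \ref{l6}.} Put $t_2=y/(4\Omega\mu)$. For $t\le t_2$, the r.v. $S_y(0,t]-ct$ has mean $-(\mu+\beta(y))t\ge-y/2$ and variance at most $2\Omega\mu yt\le y^2/2$. So it exceeds $-2y$ with probability at least $1/2$.

Let $\sigma$ be the first time $t\ge0$ with $D(t)>z+3y$. By (\ref{basic}), for each $t\le t_2$ we have $D(\sigma+t)>z$ with conditional probability at least $1/2$. Therefore
\[
(T+t_2)\,d(z)=\int_0^{T+t_2}\PP(D(t)>z)\,dt\ge\frac{t_2}2\,\PP(\sigma\le T).\qquad\Box
\]

For one server, $d(2x)\ge d(x)^2$, because two rises of the workload can be placed one after the other. With several servers a rise may depend on long services that began while other servers were idle, and the argument fails. We repair it by moving these services to the beginning of the rise.

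\begin{lem}\label{l7}
Let $x>y>0$ and let $N\ge1$ be an integer. Let $\mathcal G$ be the event that $D(0)>x$ and that every customer who has arrived by time $0$ in the current busy period has sojourn time at most $Ny$. Then
\[
\PP(\mathcal G)^2\le d(x)\,\PP(\mathcal G)\le C_N\,d(2x-2y),
\]
where $C_N$ depends only on $c$ and $N$.
\end{lem}

{\it Proof of Lemma \ref{l7}.} The first inequality is obvious. Call a vector $j\in\{0,y,\dots,Ny\}^c$ a {\it type}. A time interval {\it contains} $j$ if one can choose distinct customers arriving in it, one for each $j_i>0$, with service times at least $j_i$.

Let $a$ and $a'$ be the probabilities that intervals of length $y$ and $(N+1)y$ contain $j$. For $j_i>0$ we have $y\,\PP(\eta\ge j_i)\le\rho<c$. Splitting the short interval into $c$ equal parts, and counting tuples of customers in the long one, we get
\[
a\ge\prod_{i:\,j_i>0}\frac{y\,\PP(\eta\ge j_i)}{2c},\qquad
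a'\le\prod_{i:\,j_i>0}(N+1)\,y\,\PP(\eta\ge j_i).
\]
Thus $a'\le\Lambda a$, where $\Lambda=(2c(N+1))^c$.

Let $\Phi(w,s)$ be the smallest coordinate at time $0$ of the free evolution started from $w$ just before time $-s$. It depends only on $w$ and the input on $[-s,0]$. Call $s\ge0$ {\it good} for $j$ if $-s$ is an arrival time and $\Phi(j,s)>x-y$. Let $\mathcal G_j$ be the event that $[-s-Ny,-s)$ contains $j$ for some $s$ that is good for $j$.

We check that $\mathcal G\subset\bigcup_j\mathcal G_j$. On $\mathcal G$, let $-s\le0$ be the last arrival time of a customer who does not wait. Then $D>0$ on $[-s,0]$, so $\Phi(w,s)=D(0)>x$ for $w=W((-s)-)$. The positive coordinates of $w$ are remaining service times of distinct customers of the current busy period. These customers arrived in $[-s-Ny,-s)$, and $w_i\le Ny$. Rounding each $w_i$ down to a multiple of $y$ gives a type $j$ for which $\mathcal G_j$ occurs.

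Now fix $j$. Let $s_1$ be the smallest good $s$, and let $s_{n+1}$ be the smallest good $s>s_n+y$, with $\inf\emptyset=\infty$. These are stopping times for $(\mathcal F_s)$. Let $\nu$ be the first $n$ such that $s_n<\infty$ and $[-s_n-y,-s_n)$ contains $j$. The event $\{\nu\ge n,\ s_n<\infty\}$ belongs to $\mathcal F_{s_n}$, so
\[
\PP(\nu<\infty)=\sum_{n\ge1}a\,\PP(\nu\ge n,\ s_n<\infty).
\]
Every good $s$ lies in some interval $[s_n,s_n+y]$. Hence on $\mathcal G_j$ one of the intervals $[-s_n-(N+1)y,-s_n)$ contains $j$, and
\begin{equation}\label{move}
\PP(\mathcal G_j)\le\PP(\nu<\infty)+\sum_{n\ge1}a'\,\PP(\nu\ge n,\ s_n<\infty)\le(1+\Lambda)\,\PP(\nu<\infty).
\end{equation}

On $\{\nu<\infty\}$ put $D'=D((-s_\nu-y)-)$. Run the free evolution over $[-s_\nu-y,-s_\nu)$ from $(D',\dots,D')$, keeping only the chosen customers and reducing their service times to the values $j_i$. They join distinct servers, so by (M) the vector $W((-s_\nu)-)$ dominates the vector with coordinates $j_i+D'-y$. Consequently
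\[
D(0)\ge D'-y+\Phi(j,s_\nu)>D'+x-2y .
\]
Property (B) at the stopping time $s_\nu+y$ gives $d(2x-2y)\ge d(x)\,\PP(\nu<\infty)$. It remains to use (\ref{move}) and to sum over the $(N+1)^c$ types. $\Box$

\section{Proof of Theorem \ref{t1}}

Assume (\ref{H}) and put $\ell=\max(k,2)$. By Lemma \ref{l1}, both parts of the theorem follow from
\begin{equation}\label{goal}
\kappa\le C\eps^{1/\ell}.
\end{equation}

{\it Step 1. Waiting times.} Let $v>0$. With $K$ from Lemma \ref{l5} and $K_0$ from Lemma \ref{l4}, put
\[
L=Kv,\qquad T=K_0L/\mu,\qquad y=v/10 .
\]
By Lemma \ref{l5}, $p(L)\le C\,d(v)^{1/\ell}$. In this step we assume that $p(L)\le1/2$.

Let $\mathcal E$ be the event that the system is empty at some time in $[-T,0]$ and at some time in $[0,T]$. By Lemma \ref{l4} and stationarity,
\begin{equation}\label{E}
1-\PP(\mathcal E)\le C\,d(v)^{1/\ell}.
\end{equation}
By Lemma \ref{l2}, $\omega(y)\le10K\omega(L)\le80K$. So Lemma \ref{l6} gives, for $D^*=\sup_{|t|\le T}D(t)$,
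\begin{equation}\label{win}
\PP(D^*>z+0.3v)\le C\,d(z),\qquad z\ge0 .
\end{equation}
Use (\ref{E}), (\ref{long}), and (\ref{win}) with $z=v$. Outside an event of probability at most $C\,d(v)^{1/\ell}$, the event $\mathcal E$ occurs and every customer arriving in $(-T,0]$ has sojourn time at most $1.3v+2L\le30Ky$. Lemma \ref{l7} with $x=0.6v$ and $N=30K$ now gives
\[
d(0.6v)\le C\,d(v)^{1/\ell}+C\,d(v)^{1/2}\le C\,d(v)^{1/\ell}.
\]
Applying (\ref{win}) again, with $z=0.6v$, we obtain
\begin{equation}\label{D}
\PP(D^*>0.9v)\le C\,d(v)^{1/\ell}.
\end{equation}

{\it Step 2. From waiting times to queue lengths.} Let $u=c+v$ with an integer $v\ge1$. Put
\[
\pi_n(x)=e^{-x}x^n/n!,\qquad H_n(x)=\sum_{i\ge n}\pi_i(x).
\]
We have $Q(0)\ge u$ if and only if the $v$th most recent customer is still waiting. By (B), this gives the distributional Little law \cite{HN}
\begin{equation}\label{little}
\eps=\EE H_v(D(0)).
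\end{equation}
Since $H_v(v)\ge1/2$, it follows that $d(v)\le2\eps$.

If $p(L)>1/2$, then $\eps$ is bounded below by Lemma \ref{l5}, and (\ref{goal}) is trivial. So we may use Step 1, and $\omega(L)\le8$. If $\mu\le1/2$, then $\rho\ge1/2$. Jensen's inequality for the convex function $t\mapsto\int_0^t\min(z/L,1)\,dz$ then gives $\mu\,\omega(L)\ge1/(8L)$. Thus $1/\mu\le64L$ in all cases, and
\begin{equation}\label{T}
T\le Cv^2 .
\end{equation}

{\it Step 3. The case $u\ge c+2$.} Here $v\ge2$. Suppose that $\mathcal E$ occurs, that $D^*\le0.9v$, and that $u$ is reached in the busy period covering $0$. Consider the earliest of the $v$ customers waiting when $u$ is reached. This customer arrived in $[-T,T]$, its waiting time is at most $0.9v$, and at least $v-1$ others arrive while it waits. The mean number of such customers is
\begin{equation}\label{count}
2T\,\EE\big(H_{v-1}(D(0));\ D(0)\le0.9v\big).
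\end{equation}
For $x\le0.9v$ we have $H_{v-1}(x)\le10\pi_{v-1}(x)$ and $\pi_{v-1}(x)^2\le2\pi_{v-2}(x)\pi_v(x)$. Hence
\[
H_{v-1}(x)^2\le200\,H_{v-2}(0.9v)\,H_v(x)\le Cv^{-4}H_v(x),
\]
because $H_{v-2}(0.9v)$ tends to zero exponentially fast. By (\ref{T}), (\ref{little}) and Jensen's inequality, (\ref{count}) is at most $C\sqrt\eps$. Together with (\ref{E}) and (\ref{D}), this proves (\ref{goal}).

{\it Step 4. The case $u\le c+1$.} The r.v. $Q(0)$ dominates the number of customers in the infinite-server system, which is Poisson with mean $\rho$. So $\eps\ge e^{-c}\rho^u/u!$. If $\rho\ge1/2$, then (\ref{goal}) is trivial. Let $\rho<1/2$, so that $k=c$. If $u\le\ell$, then
\[
\kappa\le\PP(Q(0)\ge1)\le\rho\le C\eps^{1/u}\le C\eps^{1/\ell}.
\]

There remains the case $u=c+1$, $c\ge2$, in which we use Step 2 with $v=1$. The mean number of busy servers is $\rho$, so
\[
\PP(Q(0)\ge c)\le\PP(Q(0)\ge2)\le\rho-\PP(Q(0)\ge1)\le\rho-1+e^{-\rho}\le\rho^2 .
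\]
The level $u$ is reached only when an arriving customer finds $c$ others. By (\ref{E}) and (\ref{T}),
\[
\kappa\le C\eps^{1/c}+2T\rho^2\le C\eps^{1/c}+C\eps^{2/(c+1)}\le C\eps^{1/c}.
\]
This completes the proof of (\ref{goal}) and of the theorem. $\Box$

\medskip
{\it Proof of Corollary \ref{c1}.} We may assume $\delta<1$. The right-hand inequality in (\ref{main}) gives $\PP_0(q\tau/m_1>x)-e^{-x}\le\delta$. For the other direction, put $z=\exp(-x/(1-\delta))$ and use $z^{1-\delta}-z\le\delta$. $\Box$

\section{Examples. Proof of Theorem \ref{t2}}

Fix $c$ and $\rho$, and put $k=c+1-\lceil\rho\rceil$, $\ell=\max(k,2)$ and $\mu=c-\rho$. Let $h>0$ be small and put $r=\rho-h$. The input consists of two independent Poisson flows. {\it Short} customers arrive at rate $1$ and have exponential service times with mean $r$. {\it Long} customers arrive at rate $h/L$ and have service time $L$. The total load is $\rho$.

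We let $u$ and $L$ tend to infinity with $h$ fixed, and $o(1)$ refers to this limit. Constants $C$ depend only on $c$ and $\rho$. Let $\pi^*>0$ be the stationary probability that the $M/M/c$ system with load $\rho$ is empty. Fix an integer $n\ge32/\pi^*$ and put $F(t)=\PP_0(\tau\le t)$. In each of the two examples below we shall link $u$ and $L$ so that
\begin{equation}\label{ex}
F(L/n)\le\frac{2h}{n^2}+o(1),\qquad F(2L)\ge\frac{\pi^*h}4-o(1),\qquad \eps\le Ch^\ell+o(1).
\end{equation}

These relations imply Theorem \ref{t2}. Indeed, suppose that $|F(t)-(1-e^{-\theta t})|\le\Delta$ for all $t$. The function $1-e^{-\theta t}$ is subadditive, so
\[
(2n+1)\Delta\ge F(2L)-2nF(L/n)\ge\pi^*h/8-o(1).
\]
It remains to choose $h$ by $2Ch^\ell=\eps_0$ and then to take $u$ large.

Three observations are common to both examples.

(a) Let $X(t)$ be the number of short customers. While $j$ long customers are in service, $X$ jumps up at rate $1$ and down at rate $\min(X,c-j)/r$. Given the arrival times of the long customers, we can therefore compare $X$ with the birth and death processes $X_m$, started at $0$, with rates $1$ and $\min(X_m,m)/r$.

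(b) With probability at least $\pi^*(1-e^{-h})\ge\pi^*h/2$, the first long customer arrives in $[0,L]$ and finds the system empty. During the following time $L$, the process $Q$ dominates a copy of $1+X_{c-1}$. Hence
\begin{equation}\label{F2}
F(2L)\ge\pi^*h\,J(L)/2,
\end{equation}
where $J(t)$ is the probability that $X_{c-1}$ reaches $u-1$ by time $t$. In the other direction, distinguishing zero, one, and at least two long arrivals, we get
\begin{equation}\label{F1}
F(L/n)\le\PP\Big(\max_{t\le L}X_c(t)\ge u\Big)+\frac hn\,J(L/n)+\frac{h^2}{n^2}.
\end{equation}

(c) Formula (\ref{pk}) holds here with L\'evy density $e^{-z/r}+(h/L)\mathbf 1_{\{z<L\}}$. Before time $\xi/\mu$, the second term produces a geometric number of jumps with mean $h/\mu$, each at most $L$. The law of the contribution of the first term does not depend on $L$. So $p(\ell L)\le(h/\mu)^\ell+o(1)$.

Put $N=K_0\ell/\mu$ and apply Lemma \ref{l4}, which does not depend on the time unit. Outside an event of probability at most $Ch^\ell+o(1)$, the stationary system is empty at some time in $[-NL,0]$ and fewer than $\ell$ long customers arrive in this interval. By (M), the stationary system then agrees at time $0$ with the system started empty at $-NL$. To bound $\eps$, we may therefore consider the latter system, on the event that it receives fewer than $\ell$ long customers.

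\medskip
{\it Example 1. The case $\rho\le c-1$, that is, $k\ge2$.}

Here $r<c-k+1\le c-1$. Define $L=L(u)$ by $J(L)=1/2$. Then $L\to\infty$ as $u\to\infty$, and (\ref{F2}) gives the second relation in (\ref{ex}).

The standard formula for mean passage times of a birth and death process gives $L=O(((c-1)/r)^u)$. The process $X_c$ is dominated by its stationary version, so
\[
\PP\Big(\max_{t\le L}X_c(t)\ge u\Big)=O\big(L(r/c)^u\big)=o(1).
\]
By (\ref{nbu}) applied to $X_{c-1}$, we have $J(L/n)\le1-2^{-1/n}\le1/n$. Now (\ref{F1}) gives the first relation in (\ref{ex}).

With at most $k-1$ long customers, $Q$ is dominated by $k-1+X_{c-k+1}$. The process $X_{c-k+1}$ is positive recurrent and does not depend on $u$. By (c), this gives the third relation.

\medskip
{\it Example 2. The case $c-1<\rho<c$, that is, $k=1$.}

Take $h<1/2$ so small that $r>c-1$, and put
\[
g=1-\frac{c-1}r>0,\qquad g'=\frac cr-1>0,\qquad u=\lfloor(1-h)gL\rfloor .
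\]
By the law of large numbers, $X_{c-1}(t)/t\to g$ almost surely. Hence $J(L)\to1$ and $J(L/n)\to0$. The first term in (\ref{F1}) is again $O(L(r/c)^u)=o(1)$. This proves the first two relations in (\ref{ex}).

For the third we use (c) with $\ell=2$. If no long customer arrives, $Q(0)$ is bounded in probability. Suppose that exactly one arrives, at time $-sL$. Its waiting time and the queue at the start of its service are bounded in probability. During its service $X$ grows at rate $g$, and afterwards $X$ decreases at rate $g'$ until it is near zero. By the law of large numbers, in probability,
\[
\frac{Q(0)}L\to
\begin{cases}
gs, & s\le1,\\
\big(g-g'(s-1)\big)^+, & s>1 .
\end{cases}
\]
The limit is less than $(1-h)g$ unless $1-h\le s\le1+hg/g'$. A long customer arrives at such a time with probability at most $h^2(1+g/g')$. Since $g\le1$ and $g'\ge c/\rho-1$, dominated convergence gives $\eps\le Ch^2+o(1)$. This completes the proof of Theorem \ref{t2}. $\Box$

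\begin{thebibliography}{99}

\bibitem{AMZ} K.~Akbash, I.~Matsak, O.~Zakusylo, Estimates of the probability of a regenerative process reaching a high level, arXiv preprint, October 2025.

\bibitem{As} S.~Asmussen, {\it Applied Probability and Queues}, 2nd ed., Springer, New York, 2003.

\bibitem{Br} M.~Brown, Error bounds for exponential approximations of geometric convolutions, {\it Ann. Probab.} 18 (1990), 1388--1402.

\bibitem{BC} M.~Brown, N.~R.~Chaganty, On the first passage time distribution for a class of Markov chains, {\it Ann. Probab.} 11 (1983), 1000--1008.

\bibitem{Da} D.~J.~Daley, Certain optimality properties of the first-come first-served discipline for $G/G/s$ queues, {\it Stochastic Process. Appl.} 25 (1987), 301--308.

\bibitem{FC} S.~G.~Foss, N.~I.~Chernova, On optimality of the FCFS discipline in multiserver queueing systems and networks, {\it Siberian Math. J.} 42 (2001), 372--385.

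\bibitem{FK} S.~Foss, D.~Korshunov, On large delays in multi-server queues with heavy tails, {\it Math. Oper. Res.} 37 (2012), 201--218.

\bibitem{GK} P.~Glasserman, S.-G.~Kou, Limits of first passage times to rare sets in regenerative processes, {\it Ann. Appl. Probab.} 5 (1995), 424--445.

\bibitem{GBS} B.~V.~Gnedenko, Yu.~K.~Belyayev, A.~D.~Solovyev, {\it Mathematical Methods of Reliability Theory}, Academic Press, New York, 1969.

\bibitem{HN} R.~Haji, G.~F.~Newell, A relation between stationary queue and waiting time distributions, {\it J. Appl. Probab.} 8 (1971), 617--620.

\bibitem{Kal} V.~Kalashnikov, {\it Geometric Sums: Bounds for Rare Events with Applications}, Kluwer, Dordrecht, 1997.

\bibitem{KW} J.~Kiefer, J.~Wolfowitz, On the theory of queues with many servers, {\it Trans. Amer. Math. Soc.} 78 (1955), 1--18.

\bibitem{MT} S.~P.~Meyn, R.~L.~Tweedie, {\it Markov Chains and Stochastic Stability}, Springer, London, 1993.

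\bibitem{PR} E.~A.~Pek\"oz, A.~R\"ollin, New rates for exponential approximation and the theorems of R\'enyi and Yaglom, {\it Ann. Probab.} 39 (2011), 587--608.

\bibitem{PT} M.~Pollak, A.~G.~Tartakovsky, Asymptotic exponentiality of the distribution of first exit times for a class of Markov processes with applications to quickest change detection, {\it Theory Probab. Appl.} 53 (2009), 430--442.

\bibitem{SS} J.~S.~Sadowsky, W.~Szpankowski, Maximum queue length and waiting time revisited: multiserver $G/G/c$ queue, {\it Probab. Engrg. Inform. Sci.} 6 (1992), 157--170.

\bibitem{SV} A.~Scheller-Wolf, R.~Vesilo, Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues, {\it Queueing Syst.} 54 (2006), 221--232.

\bibitem{Sol} A.~D.~Solovyev, Asymptotic behavior of the time of first occurrence of a rare event in a regenerating process, {\it Engrg. Cybernetics} 9 (1971), 1038--1048.

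\end{thebibliography}

\end{document}
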